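\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zer}{\mathrm{zer}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\Bs}{\hat{\mathcal{B}}_s}

\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{standing}[theorem]{Standing Assumption}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Short proofs of the finite-sample guarantees for\\ data-driven forward-backward splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fabiani and Franci showed that forward-backward (FB) splitting, run with a sample average in place of its forward operator, returns an approximate zero with high probability and with an explicit radius. Their proof combines two stability analyses with an exponential generalization theorem, which in turn rests on McDiarmid's inequality. We prove the full result in about a page, for strongly monotone and cocoercive operators at once, with no generalization theorem, no martingale, and no tail bound other than Markov's inequality. The key step is to resample one datum inside a moment generating function. For every sample size, iteration count and confidence level, the resulting radius is at most the original one. A second short argument shows that, if McDiarmid's inequality is allowed, algorithmic stability can be dropped altogether. It yields a different radius, which tends to zero in the strongly monotone case.
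\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} problems in stochastic optimization and game theory reduce to the inclusion
\[
\text{find } x^\star\in\Omega \text{ such that } 0\in\mc A(x^\star)+\mc B(x^\star),
\]
where $\mc A$ has a computable resolvent and $\mc B$ is an expectation under an unknown distribution. Given $s$ samples, one can replace $\mc B$ with an empirical average and perform $K$ forward-backward (FB) steps. Fabiani and Franci \cite[Ths.~3.4 and 3.8]{FF} certified that the output approximately solves the \emph{true} inclusion, with a radius that involves neither the dimension nor the distribution. The difficulty is that the output is computed from the samples, so the empirical operator evaluated there is not an average of independent terms. This paper gives a simpler proof of their result.

\subsection{Stability-based certificates and related work}
The proof in \cite{FF} introduces a loss function and shows, separately for strongly monotone and for cocoercive operators, that the loss changes little when one sample is replaced. These estimates follow the approach of \cite{HRS,FO}. The probabilistic part is then delegated to the exponential bound for uniformly stable algorithms \cite{BE,KN}. That bound is proved by estimating the mean of the generalization gap and applying McDiarmid's inequality \cite{McD}, which is itself proved with a Doob martingale and Hoeffding's lemma.

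Two later works are close to ours. Fabiani \cite{F} obtains stability constants from dissipativity and uses the same exponential bound. Martin, Fabiani and Belgioioso \cite{MFB} treat the more general Davis--Yin splitting. They observe that the radius in \cite{FF} need not vanish as $s$ grows, and derive consistent certificates from a replace-one estimate, a bound on the bias, and a concentration inequality for a vector-valued Doob martingale.

Our arguments borrow from three further sources. Feldman and Vondr\'ak \cite{FV} proved that the generalization gap of a stable algorithm scales at most with the square root of the stability constant, up to the usual sampling error. They resample one datum after selecting among many independent datasets with exponential weights. The probabilistic estimate in \S\ref{sec:first} is their bound with smaller constants. We obtain it on a single dataset from a differential inequality, a device taken from Chatterjee's version of Stein's method \cite[proof of Th.~1.5]{Ch}. Sharper general bounds, with longer proofs, are known \cite{BKZ}. Finally, the comparison of empirical and population trajectories in \S\ref{sec:second} was used for gradient descent by Amir, Livni and Srebro \cite{ALS}, who combine it with uniform convergence over a ball.

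\subsection{Summary of contribution}
\begin{enumerate}
\item[(i)] Theorem~\ref{th:main} recovers \cite[Ths.~3.4 and 3.8]{FF} in full, including the explicit radii given in their proofs. One recursion covers both classes of operators, and the three-line computation \eqref{eq:key} replaces both the generalization theorem and the martingale argument beneath it.
\item[(ii)] Theorem~\ref{th:second}, which is not needed for (i), proves the same two statements with a different radius. It uses McDiarmid's inequality, but no loss function and no stability property of the algorithm.
\end{enumerate}

\subsection{Paper organization and notation}
The setting and the one deterministic estimate we need are in \S\ref{sec:background}. The two proofs are in \S\ref{sec:bounds}, and \S\ref{sec:games} deduces the certificate for stochastic Nash games.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and set $0^0=1$. For a map $F$ and points $x,x'$ of its domain, let $a=x-x'$ and $b=F(x)-F(x')$. Then $F$ is $\kappa$-Lipschitz if $\|b\|\le\kappa\|a\|$, $\mu$-strongly monotone if $\langle a,b\rangle\ge\mu\|a\|^2$, and $\theta$-cocoercive if $\langle a,b\rangle\ge\theta\|b\|^2$, in each case for all $x,x'$.

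\section{Mathematical background}\label{sec:background}

\subsection{Problem statement}
Let $\mc A$ be a maximally monotone operator on $\R^n$ whose domain lies in $\Omega\subseteq\R^n$, and let $\gamma>0$. The only fact we import from operator theory is that the resolvent $\J:=(\Id+\gamma\mc A)^{-1}$ is a single-valued, $1$-Lipschitz map from $\R^n$ to $\Omega$ \cite[Ch.~23]{BC}.

The operator $\mc B:\Omega\to\R^n$ is accessed through a Borel oracle $\mc O:\Omega\times\Xi\to\R^n$ and a dataset $\mc D=(\xi^{(1)},\ldots,\xi^{(s)})$ of independent samples, each with the same unknown law on $\Xi\subseteq\R^d$.

\begin{standing}\label{sa:oracle}
There is $M>0$ such that, for every $x\in\Omega$, we have $\E_\xi[\mc O(x,\xi)]=\mc B(x)$ and $\|\mc O(x,\xi)\|\le M$ for all $\xi\in\Xi$. \hfill$\square$
\end{standing}

Let $\Bs:=\frac1s\sum_{i=1}^s\mc O(\cdot,\xi^{(i)})$. From a fixed $x^1\in\Omega$, the data-driven FB scheme performs the $K\ge1$ iterations
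\begin{equation}\label{eq:FB}
y^k=x^k-\gamma\Bs(x^k),\qquad x^{k+1}=\J(y^k),\qquad k=1,\ldots,K.
\end{equation}
The iterates are Borel functions of $\mc D$ and do not depend on the order of the samples. We seek a computable $\varepsilon$ such that, with probability at least $1-\delta$, the output $x^{K+1}$ lies in
\[
\zer_\varepsilon(\mc A+\mc B):=\{x\in\Omega:\|z+\mc B(x)\|\le\varepsilon\text{ for some }z\in\mc A(x)\}.
\]
The last backward step supplies a candidate for $z$, since by the definition of $\J$
\begin{equation}\label{eq:z}
z:=(y^K-x^{K+1})/\gamma\in\mc A(x^{K+1}).
\end{equation}
It therefore suffices to bound $\|z+\mc B(x^{K+1})\|$. We do so under either of the following conditions.

\begin{assumption}\label{as:sm}
Every $\mc O(\cdot,\xi)$ is $\mu$-strongly monotone and $\kappa$-Lipschitz, with $0<\mu\le\kappa$, and $\gamma<2\mu/\kappa^2$. In this case, set $\tau:=\sqrt{1-\gamma(2\mu-\gamma\kappa^2)}\in[0,1)$. \hfill$\square$
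\end{assumption}

\begin{assumption}\label{as:co}
Every $\mc O(\cdot,\xi)$ is $\theta$-cocoercive, and $\gamma<2\theta$. In this case, set $\tau:=1$. \hfill$\square$
\end{assumption}

\begin{remark}
These are the hypotheses of \cite{FF}, where the oracle is assumed to share every property of $\mc B$ \cite[\S II-A]{FF}. We ask for boundedness only on $\Omega$, since a strongly monotone map cannot be bounded on $\R^n$. Also, \cite{FF} calls the initial point $x^0$, but counts $K$ iterations up to $x^{K+1}$ in both its statements and its recursions. Starting at $x^1$ makes that count exact. For a run of $K+1$ steps, $K$ must be replaced by $K+1$ in the cocoercive bounds, both here and there. \hfill$\square$
\end{remark}

\subsection{Preliminaries on perturbed FB iterations}
Let $a=x-x'$ and $b=\mc O(x,\xi)-\mc O(x',\xi)$. Either assumption gives
\[
\|a-\gamma b\|^2=\|a\|^2-2\gamma\langle a,b\rangle+\gamma^2\|b\|^2\le\tau^2\|a\|^2.
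\]
Since averaging preserves a Lipschitz bound,
\begin{equation}\label{eq:lip}
\Id-\gamma\mc O(\cdot,\xi),\quad\Id-\gamma\Bs\quad\text{and}\quad\Id-\gamma\mc B\quad\text{are $\tau$-Lipschitz on }\Omega.
\end{equation}
The two proofs use Assumptions~\ref{as:sm} and \ref{as:co} only through \eqref{eq:lip}.

\begin{lemma}\label{lem:pert}
Given any $\mc C:\Omega\to\R^n$, let $u^1=x^1$, $v^k=u^k-\gamma\mc C(u^k)$ and $u^{k+1}=\J(v^k)$. Under Assumption~\ref{as:sm} or \ref{as:co},
\[
\|x^{K+1}-u^{K+1}\|\le\|y^K-v^K\|\le\gamma\sum_{k=1}^K\tau^{K-k}\|\Bs(u^k)-\mc C(u^k)\|.
\]
\hfill$\square$
\end{lemma}
\begin{proof}
Add and subtract $\gamma\Bs(u^k)$ in $y^k-v^k$. As $\J$ is $1$-Lipschitz, \eqref{eq:lip} yields
\[
\|x^{k+1}-u^{k+1}\|\le\|y^k-v^k\|\le\tau\|x^k-u^k\|+\gamma\|\Bs(u^k)-\mc C(u^k)\|.
\]
The claim follows by induction from $x^1=u^1$.
\end{proof}

\section{Finite-sample bounds for the data-driven FB scheme}\label{sec:bounds}
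We first recall the radius to be matched. The loss of \cite{FF}, its mean and its empirical mean are
\begin{gather*}
\ell(\mc D,\xi):=\|x^{K+1}-\gamma\mc O(x^{K+1},\xi)-y^K\|=\gamma\|z+\mc O(x^{K+1},\xi)\|,\\
r:=\E_\xi[\ell(\mc D,\xi)],\qquad \hat r:=\frac1s\sum_{i=1}^s\ell(\mc D,\xi^{(i)}).
\end{gather*}
As in \cite[Standing Assumption~3.1]{FF}, let $\bar\ell$ be any constant with $\ell(\mc D,\xi)\le\bar\ell$ for all $\mc D$ and $\xi$. Set
\[
\beta:=\frac{2\gamma M(1+\tau)}{s(1-\tau)}\ \text{ under Assumption~\ref{as:sm}},\qquad
\beta:=\frac{4\gamma MK}{s}\ \text{ under Assumption~\ref{as:co}}.
\]
Theorems 3.4 and 3.8 of \cite{FF} assert that a radius valid with probability at least $1-\delta$ exists. Their proofs identify it as
\begin{equation}\label{eq:old}
\varepsilon_0:=\frac1\gamma\left(\hat r+\beta+(s\beta+\bar\ell)\sqrt{\frac{2\ln(1/\delta)}{s}}\right).
\end{equation}

\subsection{Resampling one datum yields the full bound}\label{sec:first}
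The two stability estimates \cite[Lemmas~3.3 and 3.7]{FF} follow together from Lemma~\ref{lem:pert}.

\begin{lemma}\label{lem:stab}
Under Assumption~\ref{as:sm} or \ref{as:co}, if $\mc D$ and $\mc D'$ differ in one sample, then $|\ell(\mc D,\xi)-\ell(\mc D',\xi)|\le\beta$ for all $\xi\in\Xi$. \hfill$\square$
\end{lemma}
\begin{proof}
In Lemma~\ref{lem:pert}, let $\mc C$ be the empirical operator of $\mc D'$, which is within $2M/s$ of $\Bs$ at every point. By the triangle inequality and \eqref{eq:lip}, the two losses differ by at most
\[
\tau\|x^{K+1}-u^{K+1}\|+\|y^K-v^K\|\le(1+\tau)\frac{2\gamma M}{s}\sum_{j=0}^{K-1}\tau^j\le\beta.\qedhere
\]
\end{proof}

We now prove the main result.

\begin{theorem}\label{th:main}
Let $s,K\ge1$ and $\delta\in(0,1)$. Under Assumption~\ref{as:sm} or \ref{as:co}, with probability at least $1-\delta$ we have $x^{K+1}\in\zer_{\varepsilon_1}(\mc A+\mc B)$, where
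\[
\varepsilon_1:=\frac1\gamma\left(\hat r+\beta+\sqrt{2s\beta\bar\ell+\bar\ell^2}\,\sqrt{\frac{2\ln(1/\delta)}{s}}\right)\le\varepsilon_0.
\]
\hfill$\square$
\end{theorem}
\begin{proof}
By unbiasedness and Jensen's inequality, $\gamma\|z+\mc B(x^{K+1})\|\le r$. In view of \eqref{eq:z}, it suffices to bound $G:=r-\hat r$. We may assume $\bar\ell>0$, since otherwise $G=0$.

Let $\mc D'$ be $\mc D$ with $\xi^{(1)}$ replaced by an independent copy $\xi'$, and let $G'$ be the value of $G$ on $\mc D'$. By Lemma~\ref{lem:stab}, this replacement changes $r$, and each of the last $s-1$ losses in $\hat r$, by at most $\beta$. It changes the first loss by at most $\bar\ell$. Hence $G-G'\le c:=2\beta+\bar\ell/s$.

For $\lambda\ge0$, let $m(\lambda):=\E[e^{\lambda G}]=\E[e^{\lambda G'}]$. Since $|G|\le\bar\ell$, we may differentiate under the expectation:
\begin{equation}\label{eq:key}
\begin{aligned}
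\frac{dm}{d\lambda}=\E[(r-\hat r)e^{\lambda G}]
&\stackrel{(a)}{=}\E\big[\ell(\mc D,\xi')\,e^{\lambda G}-\ell(\mc D',\xi')\,e^{\lambda G'}\big]\\
&\stackrel{(b)}{\le}\beta\,m(\lambda)+\E\big[\ell(\mc D,\xi')\,(e^{\lambda G}-e^{\lambda G'})\big]\\
&\stackrel{(c)}{\le}(\beta+\lambda c\bar\ell)\,m(\lambda).
\end{aligned}
\end{equation}
In (a), the first term uses the independence of $\xi'$ and $\mc D$. For the second, symmetry in the samples gives $\E[\hat r e^{\lambda G}]=\E[\ell(\mc D,\xi^{(1)})e^{\lambda G}]$, and $(\mc D,\xi^{(1)})$ has the same law as $(\mc D',\xi')$. Step (b) uses $\ell(\mc D',\xi')\ge\ell(\mc D,\xi')-\beta$. Step (c) uses $0\le\ell\le\bar\ell$ and the convexity bound $e^{\lambda G}-e^{\lambda G'}\le\lambda(G-G')e^{\lambda G}\le\lambda c\,e^{\lambda G}$.

As $m(0)=1$, integrating \eqref{eq:key} gives $\ln m(\lambda)\le\beta\lambda+c\bar\ell\lambda^2/2$. For $t>0$, Markov's inequality with $\lambda=t/(c\bar\ell)$ then yields
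\[
\mathbb P\{G>\beta+t\}\le e^{-\lambda(\beta+t)}m(\lambda)\le e^{-t^2/(2c\bar\ell)}.
\]
The choice $t=\sqrt{2c\bar\ell\ln(1/\delta)}$ gives the radius $\varepsilon_1$. Finally, $\varepsilon_1\le\varepsilon_0$ because $2s\beta\bar\ell+\bar\ell^2\le(s\beta+\bar\ell)^2$.
\end{proof}

This completes the proof of \cite[Ths.~3.4 and 3.8]{FF}, with the radius \eqref{eq:old}.

\subsection{Following the exact iterates removes the need for stability}\label{sec:second}
Lemma~\ref{lem:pert} can also be applied with $\mc C=\mc B$. The points $u^k$ are then the iterates of the exact FB scheme. They are unknown, but they do not depend on the data. Define
\[
\Delta:=\Bs-\mc B,\qquad\hat\rho:=\|z+\Bs(x^{K+1})\|,\qquad C_K:=1+2\sum_{j=1}^K\tau^j.
\]
Thus $C_K\le(1+\tau)/(1-\tau)$ under Assumption~\ref{as:sm}, and $C_K=2K+1$ under Assumption~\ref{as:co}. The sampling error at the random output is controlled by the errors at the deterministic points $u^k$.

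\begin{lemma}\label{lem:path}
Under Assumption~\ref{as:sm} or \ref{as:co}, for every dataset,
\[
\|\Delta(x^{K+1})\|\le W:=\|\Delta(u^{K+1})\|+2\sum_{k=1}^K\tau^{K+1-k}\|\Delta(u^k)\|.
\]
\hfill$\square$
\end{lemma}
\begin{proof}
By \eqref{eq:lip}, $\gamma\Delta$ is a difference of two $\tau$-Lipschitz maps. Hence
\[
\|\Delta(x^{K+1})\|\le\|\Delta(u^{K+1})\|+(2\tau/\gamma)\|x^{K+1}-u^{K+1}\|,
\]
and Lemma~\ref{lem:pert} bounds the last term.
\end{proof}

We use McDiarmid's inequality \cite{McD} in the following form. If a bounded measurable function of $s$ independent variables changes by at most $c$ whenever one variable is changed, then with probability at least $1-\delta$ it exceeds its mean by at most $c\sqrt{s\ln(1/\delta)/2}$. We apply it in the way that is standard for norms of vector averages.

\begin{theorem}\label{th:second}
Let $s,K\ge1$ and $\delta\in(0,1)$. Under Assumption~\ref{as:sm} or \ref{as:co}, with probability at least $1-\delta$ we have $x^{K+1}\in\zer_{\varepsilon_2}(\mc A+\mc B)$, where
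\[
\varepsilon_2:=\hat\rho+\frac{C_KM}{\sqrt s}\left(1+\sqrt{2\ln(1/\delta)}\right).
\]
\hfill$\square$
\end{theorem}
\begin{proof}
Since $u^k$ is deterministic, $\Delta(u^k)$ is an average of $s$ independent centered vectors, each with second moment at most $M^2$. Thus $\E\|\Delta(u^k)\|\le M/\sqrt s$. Changing one sample moves $\Delta(u^k)$ by at most $2M/s$. The weights in $W$ sum to $C_K$, so $\E[W]\le C_KM/\sqrt s$ and McDiarmid's inequality applies to $W$ with $c=2C_KM/s$. It gives $W\le\varepsilon_2-\hat\rho$ with probability at least $1-\delta$. By Lemma~\ref{lem:path}, $\|z+\mc B(x^{K+1})\|\le\hat\rho+W$, and \eqref{eq:z} concludes the proof.
\end{proof}

\subsection{Discussion of the results}
\begin{itemize}
\item \emph{Fixed-point residual.} Since $x^{K+1}=\J(x^{K+1}+\gamma z)$, a bound $\|z+\mc B(x^{K+1})\|\le\varepsilon$ also gives
\[
\|\J(x^{K+1}-\gamma\mc B(x^{K+1}))-x^{K+1}\|\le\gamma\varepsilon,
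\]
which is the intermediate estimate of \cite{FF}. The proof of \cite[Th.~3.4]{FF} ends by passing from this residual back to an $\varepsilon$-zero, a step that fails at general points. For instance, let $\mc A$ be the normal cone of $[0,\infty)$, $\mc B\equiv1$ and $0<x<\gamma$. The residual is $x$, yet $x$ is an $\varepsilon$-zero only for $\varepsilon\ge1$. Fixing $z$ in \eqref{eq:z} at the outset avoids that step.

\item \emph{Bounds known before sampling.} We have $\gamma\hat\rho=\|(\Id-\gamma\Bs)(x^K)-(\Id-\gamma\Bs)(x^{K+1})\|$, and the FB map is $\tau$-Lipschitz. Therefore
\begin{equation}\label{eq:rho}
\gamma\hat\rho\le\tau^K\|x^2-x^1\|\le\tau^K\big(\|\J(x^1)-x^1\|+\gamma M\big).
\end{equation}
As $\ell\le\gamma\hat\rho+2\gamma M$, the choice $\bar\ell=\|\J(x^1)-x^1\|+3\gamma M$ is valid for all $s$ and $K$.

\item \emph{Dependence on $K$.} With this $\bar\ell$, fixed $\delta$ and a cocoercive oracle, $\gamma\varepsilon_1-\hat r$ vanishes whenever $K=o(s)$. The same conclusion for $\gamma\varepsilon_0-\hat r$ requires $K=o(\sqrt s)$.

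\item \emph{Size of the second radius.} The triangle inequality gives $\gamma\hat\rho\le\hat r$. With $q:=\sqrt{2\ln(1/\delta)}$, it follows that $\varepsilon_2\le\varepsilon_0$ whenever $\gamma C_KM(1+q)\le s\beta q$. Under Assumption~\ref{as:sm} this holds for $q\ge1$, hence for all $\delta\le0.6$. Under Assumption~\ref{as:co} it holds for $q\ge(2K+1)/(2K-1)$, hence for all $\delta\le0.24$ when $K\ge2$. Only $\varepsilon_1$ is claimed to be at most $\varepsilon_0$ for all parameter values.

\item \emph{Consistency.} The term $\hat r$ in $\varepsilon_0$ and $\varepsilon_1$ is an average of norms and need not tend to zero \cite[Example~1]{MFB}. In contrast, under Assumption~\ref{as:sm} and for fixed $\delta$, \eqref{eq:rho} gives $\varepsilon_2=O(\tau^K+s^{-1/2})$. On the event in Theorem~\ref{th:second}, strong monotonicity of $\mc A+\mc B$ also gives $\|x^{K+1}-x^\star\|\le\varepsilon_2/\mu$ for any zero $x^\star$.
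\end{itemize}

\section{Certificates for stochastic Nash games}\label{sec:games}
We finally recover \cite[Th.~4.5]{FF}. Each agent $i\in\{1,\ldots,N\}$ minimizes $f_i(x_i,x_{-i})+g_i(x_i)$ over $x_i$, where $x_{-i}$ collects the decisions of the others. The expected cost $f_i$ is convex and differentiable in $x_i$. The function $g_i$ is proper, convex and lower semicontinuous, and its domain has diameter at most $R<\infty$. A profile is an $\eta$-stochastic Nash equilibrium ($\eta$-SNE) if no agent can lower its cost by more than $\eta$ by deviating alone.

Take $\mc A=\partial g_1\times\cdots\times\partial g_N$ and $\mc B=(\nabla_{x_i}f_i)_{i=1}^N$, and let $\mc O$ be the sampled pseudogradient. Then \eqref{eq:FB} is the proximal gradient method of \cite[Alg.~3]{FF}.

\begin{corollary}
Let $\mc O$ satisfy Standing Assumption~\ref{sa:oracle} and either Assumption~\ref{as:sm} or \ref{as:co}. Fix $\varepsilon$ to be one of $\varepsilon_0,\varepsilon_1,\varepsilon_2$. Then $x^{K+1}$ is an $R\varepsilon$-SNE with probability at least $1-\delta$. \hfill$\square$
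\end{corollary}
\begin{proof}
Write $x=x^{K+1}$. By Theorem~\ref{th:main} or \ref{th:second}, with probability at least $1-\delta$ there is $p\in\mc A(x)+\mc B(x)$ with $\|p\|\le\varepsilon$. Its block $p_i$ is a subgradient of $f_i(\cdot,x_{-i})+g_i$ at $x_i$. A deviation to $w\in\mathrm{dom}\,g_i$ thus lowers that cost by at most $\langle p_i,x_i-w\rangle\le R\varepsilon$.
\end{proof}

\section{Conclusion and outlook}
The guarantees of \cite{FF} follow, with no loss in their constants, from one perturbation recursion and one differential inequality. The same recursion, applied to the exact iterates, gives a certificate that needs no stability analysis. Both proofs use monotonicity only through Lipschitz bounds on the two steps of the scheme, so it is natural to try them on other splitting methods, such as the one studied in \cite{MFB}.

\end{document}
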